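# A Short Proof of the Variance Formula for the Multifidelity Monte Carlo Variance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multifidelity Monte Carlo variance estimator combines sample variances of several models evaluated on nested sets of independent inputs. Qian, Peherstorfer, O'Malley, Vesselinov, and Willcox found its exact variance by classifying and counting the terms of a quadruple sum. This note gives a shorter, self-contained proof under the same conditions: finite fourth moments, deterministic control variate coefficients, and at least two samples per model. After centering, the estimator is the difference of two uncorrelated multifidelity *mean* estimators, one for squares and one for pairwise products. The formula is therefore the variance formula for means applied twice, and that formula follows from the disjointness of a family of intervals. We also verify that the associated estimators of the Sobol' numerators are unbiased for independent inputs, after correcting a sample set in the definition of the main effect estimator.

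## 1. Introduction

Estimating the output variance of an expensive model is a basic task in uncertainty quantification, and every variance-based sensitivity index depends on it. The multifidelity Monte Carlo (MFMC) method [6, 8] lowers the cost of such tasks by using cheaper models as control variates. To divide a budget among the models, one needs to know how the error depends on the sample sizes and the coefficients. Qian et al. [9] introduced an MFMC variance estimator and determined this dependence exactly [9, Theorem 3.3]. Our subject is the proof of that theorem.

Existing derivations first compute the covariance of two sample variances. In [9], each sample variance is written as a double sum of squared differences, so that the covariance is a quadruple sum. Its terms are sorted by how their indices overlap, a fourth-order covariance is evaluated for each type, and the terms of each type are counted. A second calculation expands the variance of the full estimator and cancels the cross terms. Dixon et al. [2] extend the covariance formula to vector outputs and arbitrarily overlapping sample sets. For a common sample set, El Amri et al. [3, Appendix A.2] center the outputs and expand the product of two sample variances into four mixed moments.

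Mean estimation is easier. Its variance formula is due to Peherstorfer et al. [8, Lemmas 3.2 and 3.3], and a recent exposition appears in [1, section 2.4]. Both use the fact that the covariance of two nested sample means depends only on the larger sample size. The work closest in spirit to ours is that of Quaglino et al. [10, section 3.2], who apply the mean formula to other statistics by treating each as a single average of independent terms. For the sample variance, this is an approximation.

Here we show that two averages make the reduction exact. The sample variance is an average of $n$ centered squares minus an average of $\binom n2$ pairwise products. This identity is classical: it is the Hoeffding decomposition of the sample variance [4, 5]. Our observation is that, when the pairs are suitably ordered, the products form a second MFMC mean estimator. They are dependent but uncorrelated, and the mean formula needs nothing more. The covariance lemma for sample variances, with its quadruple sum and overlap counts, is then unnecessary. We prove the mean formula as well, replacing the cancellation of cross terms by the familiar representation of the Brownian covariance $\min(s,t)$ as the length of $(0,s]\cap(0,t]$. The ingredients are standard, but to our knowledge they have not been combined in this way. None of our proofs relies on a cited result.

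Section 2 fixes notation. Section 3 proves the variance formula and then treats the sensitivity estimators. Section 4 checks the formula on an analytical example, and section 5 concludes.

## 2. Setting

Subsection 2.1 lists the model statistics that enter the formula, and subsection 2.2 defines the estimator.

**2.1. Models and statistics.** Let $Z$ be a random input, let $f^{(1)}$ be a real-valued high-fidelity model, and let $f^{(2)},\dots,f^{(K)}$ be real-valued surrogates. Denote the mean, variance, and fourth central moment of $f^{(k)}(Z)$ by $\mu_k$, $\sigma_k^2$, and $\delta_k$. Put $g^{(k)}=(f^{(k)}-\mu_k)^2$ and

$$\tau_k^2=\operatorname{Var}[g^{(k)}(Z)]=\delta_k-\sigma_k^4 .$$

As in [9], we write

$$\rho_{k,l}\sigma_k\sigma_l=\operatorname{Cov}[f^{(k)}(Z),f^{(l)}(Z)],\qquad q_{k,l}\tau_k\tau_l=\operatorname{Cov}[g^{(k)}(Z),g^{(l)}(Z)].$$

The correlations $\rho_{k,l}$ and $q_{k,l}$ occur only through these products, so the standard deviations are allowed to vanish.

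**2.2. Monte Carlo and multifidelity estimation of variance.** Let $z_1,z_2,\dots$ be independent copies of $Z$. For $n\ge2$, the sample mean and sample variance of model $k$ are

$$\hat E_n^{(k)}=\frac1n\sum_{i=1}^n f^{(k)}(z_i),\qquad \hat V_n^{(k)}=\frac1{n-1}\sum_{i=1}^n\big(f^{(k)}(z_i)-\hat E_n^{(k)}\big)^2 .$$

Fix integers $2\le m_1\le\dots\le m_K$ and real numbers $\alpha_2,\dots,\alpha_K$. The MFMC variance estimator of [9] is

$$\hat V_{\rm mf}=\hat V^{(1)}_{m_1}+\sum_{k=2}^K\alpha_k\big(\hat V^{(k)}_{m_k}-\hat V^{(k)}_{m_{k-1}}\big). \tag{1}$$

The conditions $m_1\ge2$ and $\delta_k<\infty$ are implicit in [9], whose formula divides by $m_1-1$ and contains every $\delta_k$.

## 3. Analysis of the multifidelity estimators

Subsection 3.1 contains the whole proof of the variance formula. Subsection 3.2 is independent of it and concerns the sensitivity estimators.

**3.1. MFMC variance estimation.** We begin with the mean formula of [8], stated for samples that need only be uncorrelated.

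**Lemma 3.1.** *Let $1\le n_1\le\dots\le n_K$ be integers. Let $X_1,\dots,X_{n_K}$ be square-integrable random vectors in $\mathbb R^K$ such that $\operatorname{Cov}[X_i^{(k)},X_j^{(l)}]$ equals $C_{kl}$ for $i=j$ and $0$ for $i\ne j$. Write $\bar X_n=(X_1+\dots+X_n)/n$. Then*

$$M=\bar X^{(1)}_{n_1}+\sum_{k=2}^K\alpha_k\big(\bar X^{(k)}_{n_k}-\bar X^{(k)}_{n_{k-1}}\big) \tag{2}$$

*has variance*

$$\operatorname{Var}[M]=\frac{C_{11}}{n_1}+\sum_{k=2}^K\Big(\frac1{n_{k-1}}-\frac1{n_k}\Big)\big(\alpha_k^2C_{kk}-2\alpha_kC_{1k}\big). \tag{3}$$

*Proof.* The averages $\bar X_n$ and $\bar X_p$ share $\min(n,p)$ terms, so

$$\operatorname{Cov}[\bar X_n^{(k)},\bar X_p^{(l)}]=C_{kl}\,\frac{\min(n,p)}{np}=C_{kl}\int \mathbf 1_{(0,1/n]}\,\mathbf 1_{(0,1/p]}\,dt .$$

Write $M=D_1-\sum_{k\ge2}\alpha_kD_k$, where $D_1=\bar X^{(1)}_{n_1}$ and $D_k=\bar X^{(k)}_{n_{k-1}}-\bar X^{(k)}_{n_k}$ for $k\ge2$. By bilinearity, $\operatorname{Cov}[D_k,D_l]=C_{kl}\,|I_k\cap I_l|$, where $|\cdot|$ denotes length and

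$$I_1=(0,1/n_1],\qquad I_k=(1/n_k,\,1/n_{k-1}]\quad(k\ge2).$$

The intervals $I_2,\dots,I_K$ are disjoint and lie in $I_1$. Hence $\operatorname{Var}[M]=C_{11}|I_1|+\sum_{k\ge2}(\alpha_k^2C_{kk}-2\alpha_kC_{1k})|I_k|$, which is (3). ∎

The next statement is Theorem 3.3 of [9], together with the unbiasedness asserted in Proposition 3.1 there.

**Theorem 3.2** (Qian et al. [9]). *Suppose that each $f^{(k)}(Z)$ has a finite fourth moment, that $2\le m_1\le\dots\le m_K$, and that the $\alpha_k$ are deterministic. Then $\mathbb E[\hat V_{\rm mf}]=\sigma_1^2$ and*

$$\operatorname{Var}[\hat V_{\rm mf}]=v_1(m_1)+\sum_{k=2}^K\alpha_k^2\big(v_k(m_{k-1})-v_k(m_k)\big)+2\sum_{k=2}^K\alpha_k\big(c_k(m_k)-c_k(m_{k-1})\big), \tag{4}$$

*where*

$$v_k(n)=\frac1n\Big(\delta_k-\frac{n-3}{n-1}\sigma_k^4\Big),\qquad c_k(n)=\frac1n\Big(q_{1,k}\tau_1\tau_k+\frac2{n-1}\rho_{1,k}^2\sigma_1^2\sigma_k^2\Big).$$

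*Proof.* Let $x_i\in\mathbb R^K$ have components $x_i^{(k)}=f^{(k)}(z_i)-\mu_k$, and multiply vectors componentwise. Centering does not change a sample variance, so the vector of sample variances is

$$\hat V_n=\frac1{n-1}\Big(\sum_{i\le n}x_i^2-\frac1n\Big(\sum_{i\le n}x_i\Big)^2\Big)=\frac1n\sum_{i\le n}x_i^2-\binom n2^{-1}\sum_{i<j\le n}x_ix_j . \tag{5}$$

List the products in order of their larger index,

$$x_1x_2,\quad x_1x_3,\ x_2x_3,\quad x_1x_4,\ x_2x_4,\ x_3x_4,\quad\dots,$$

so that the last term of (5) averages the first $\binom n2$ of them. Substituting (5) into (1) gives

$$\hat V_{\rm mf}=S-P,$$

where $S$ is the estimator (2) for the squares, with $n_k=m_k$, and $P$ is the estimator (2) for the products, with $n_k=\binom{m_k}2$.

For $i<j$, we have $\mathbb E[x_i^{(k)}x_j^{(k)}W]=0$ whenever $W$ is a square-integrable function of the samples that omits at least one of $z_i$ and $z_j$. Indeed, the factor belonging to an omitted sample has mean zero and is independent of the rest. We may take for $W$ a constant, any component of a square, or any component of a different product. Thus the products have mean zero and are uncorrelated with the squares and with one another. In particular,

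$$\mathbb E[\hat V_{\rm mf}]=\mathbb E[S]=\sigma_1^2,\qquad \operatorname{Var}[\hat V_{\rm mf}]=\operatorname{Var}[S]+\operatorname{Var}[P].$$

The squares are independent, so Lemma 3.1 applies to $S$ with $C_{kl}=q_{k,l}\tau_k\tau_l$. It applies to $P$ with

$$C_{kl}=\mathbb E[x_i^{(k)}x_i^{(l)}]\,\mathbb E[x_j^{(k)}x_j^{(l)}]=\rho_{k,l}^2\sigma_k^2\sigma_l^2 .$$

The two instances of (3) add up to (4), because

$$\frac{\tau_k^2}{n}+\frac{\sigma_k^4}{\binom n2}=v_k(n),\qquad \frac{q_{1,k}\tau_1\tau_k}{n}+\frac{\rho_{1,k}^2\sigma_1^2\sigma_k^2}{\binom n2}=c_k(n). \qquad ∎$$

*Remark.* The means $\mu_k$ are used only in the analysis. Although $S$ and $P$ each depend on them, their difference does not.

**3.2. Multifidelity sensitivity index estimation.** For completeness, we also treat the unbiasedness statement [9, Theorem 3.4]. Suppose that $Z=(Z(1),\dots,Z(d))$ has independent components. For a square-integrable model $f$, the numerators of the Sobol' main and total effect indices [7, 11] are

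$$V_j=\operatorname{Var}\big[\mathbb E[f(Z)\mid Z(j)]\big],\qquad T_j=\mathbb E\big[\operatorname{Var}[f(Z)\mid Z(l),\ l\ne j]\big].$$

Let $z_1',z_2',\dots$ be further independent copies of $Z$, and let $y_i$ be $z_i'$ with its $j$th component replaced by $z_i(j)$. For $n\ge2$, Owen's estimators [7] are

$$\hat V_{j,n}=\frac{2n}{2n-1}\bigg[\frac1n\sum_{i=1}^nf(z_i)f(y_i)-\Big(\frac{\hat E+\hat E'}2\Big)^2+\frac{\hat V+\hat V'}{4n}\bigg], \tag{6}$$

$$\hat T_{j,n}=\frac1{2n}\sum_{i=1}^n\big(f(z_i')-f(y_i)\big)^2. \tag{7}$$

Here $\hat E,\hat V$ are the sample mean and variance of the $f(z_i)$, and $\hat E',\hat V'$ are those of the $f(y_i)$. The multifidelity estimators $\hat V_{j,\rm mf}$ and $\hat T_{j,\rm mf}$ are obtained by using (6) and (7) in place of the sample variances in (1).

**Proposition 3.3.** *Suppose that $Z$ has independent components, that all models are square-integrable, that $m_1\ge2$, and that the $\alpha_k$ are deterministic. With the definitions above, $\hat V_{j,\rm mf}$ and $\hat T_{j,\rm mf}$ are unbiased for the quantities $V_j$ and $T_j$ of $f^{(1)}$.*

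*Proof.* It suffices to show that (6) and (7) are unbiased for every model and every $n\ge2$, since each correction term then has mean zero. Let $f(Z)$ have mean $\mu$ and variance $\sigma^2$.

Given $z_i(j)$, the values $f(z_i)$ and $f(y_i)$ are independent and identically distributed, so their unconditional covariance is $V_j$. Hence $(\hat E+\hat E')/2$ has variance $(\sigma^2+V_j)/(2n)$, and the bracket in (6) has expectation

$$(\mu^2+V_j)-\Big(\mu^2+\frac{\sigma^2+V_j}{2n}\Big)+\frac{\sigma^2}{2n}=\frac{2n-1}{2n}\,V_j .$$

Given the components $z_i'(l)$ with $l\ne j$, the values $f(z_i')$ and $f(y_i)$ are independent and identically distributed. Half their squared difference therefore has conditional mean equal to their conditional variance, whose expectation is $T_j$. ∎

*Remark.* The text following equation (10) of [9] takes $\hat E'$ and $\hat V'$ from the $f(z_i')$. Under that reading, $(\hat E+\hat E')/2$ has variance $\sigma^2/(2n)$, and (6) has expectation $2nV_j/(2n-1)$. Unbiasedness then fails already when $V_j>0$ and all $\alpha_k=0$. This is why we use the $f(y_i)$. Theorem 3.2 is not affected.

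## 4. Analytical example

A small example checks (4) and isolates the role of the products. Let $Z$ be uniform on $(-1,1)$, and take $K=2$, $f^{(1)}=f^{(2)}=\operatorname{sign}$, $(m_1,m_2)=(2,3)$, and $\alpha_2=\alpha$. The squares are constant, so all the variance comes from $P$, whose sample sizes are $\binom22=1$ and $\binom32=3$. Formula (3), with every $C_{kl}=1$, gives

$$\operatorname{Var}[\hat V_{\rm mf}]=1+\tfrac23(\alpha^2-2\alpha).$$

Directly, the two sample variances $(\hat V_2^{(k)},\hat V_3^{(k)})$ equal $(0,0)$, $(0,\tfrac43)$, and $(2,\tfrac43)$ with probabilities $\tfrac14$, $\tfrac14$, and $\tfrac12$. The corresponding values of $\hat V_{\rm mf}$ are $0$, $\tfrac43\alpha$, and $2-\tfrac23\alpha$. The mean is $1$ and the second moment is $2-\tfrac43\alpha+\tfrac23\alpha^2$, in agreement with the formula. Keeping only the average of centered squares would have predicted variance zero.

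## 5. Conclusions

For models with finite fourth moments, the MFMC variance estimator with sample sizes $m_k\ge2$ and fixed coefficients is the difference of two uncorrelated MFMC mean estimators, with sample sizes $m_k$ and $\binom{m_k}2$. This proves the formula of Qian et al. without a separate analysis of the covariance of sample variances. It also explains the form of the result: the terms in $q_{1,k}$ come from averaging over samples, and the terms in $\rho_{1,k}^2$ come from averaging over pairs of samples.

## References

[1] N. Aretz, M. B. Giles, F. Y. Kuo, D. Nuyens, and K. Willcox, *Multifidelity quasi-Monte Carlo methods*, arXiv:2612.13726, 2026.

[2] T. O. Dixon, J. E. Warner, G. F. Bomarito, and A. A. Gorodetsky, *Covariance expressions for multi-fidelity sampling with multi-output, multi-statistic estimators: Application to approximate control variates*, arXiv:2310.00125, 2023.

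[3] M. R. El Amri, P. Mycek, S. Ricci, and M. De Lozzo, *Multilevel surrogate-based control variates*, arXiv:2306.10800, 2023.

[4] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948), pp. 293–325.

[5] A. J. Lee, *U-Statistics: Theory and Practice*, Marcel Dekker, New York, 1990.

[6] L. Ng and K. Willcox, *Multifidelity approaches for optimization under uncertainty*, Int. J. Numer. Methods Engrg., 100 (2014), pp. 746–772.

[7] A. B. Owen, *Variance components and generalized Sobol' indices*, SIAM/ASA J. Uncertain. Quantif., 1 (2013), pp. 19–41.

[8] B. Peherstorfer, K. Willcox, and M. Gunzburger, *Optimal model management for multifidelity Monte Carlo estimation*, SIAM J. Sci. Comput., 38 (2016), pp. A3163–A3194.

[9] E. Qian, B. Peherstorfer, D. O'Malley, V. V. Vesselinov, and K. Willcox, *Multifidelity Monte Carlo estimation of variance and sensitivity indices*, SIAM/ASA J. Uncertain. Quantif., 6 (2018), pp. 683–706.

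[10] A. Quaglino, S. Pezzuto, and R. Krause, *High-dimensional and higher-order multifidelity Monte Carlo estimators*, arXiv:1807.10521, 2018.

[11] I. M. Sobol', *Sensitivity estimates for nonlinear mathematical models*, Math. Modeling Comput. Experiment, 1 (1993), pp. 407–414.
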